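\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,pifont,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ompo}{\texttt{OMPO}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathcal{F}_{s_1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\logd}{\log\underline{d}^{-1}}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}

\title{Optimistic Self-Play as a Path to the Comparator:\\
A Short Convergence Proof for Multi-Step Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
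Optimistic Multi-step Preference Optimization (\ompo{}), due to Wu et al., finds an
$\epsilon$-approximate Nash equilibrium of a multi-turn preference game in
$\mathcal{O}(\epsilon^{-1})$ updates. The usual analyses of its update split the optimistic
gradient into four terms, carry a correction from round to round, and remove that correction with a
further estimate at the end. In this paper, we give a proof without these steps. We append the
comparator to the sequence of iterates and apply an identity that holds for every path in a
skew-symmetric game. The optimality condition of the update and one use of $2ab\le a^2+b^2$ then
give the rate. For both divergences used by Wu et al., we obtain their theorem as stated, with the
constant $10$ lowered to $4$ and to $2$. For general Bregman divergences, we prove it with the
normalization that their proof uses and with twice the step size that their estimates support. Two
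examples show that the general statement needs such qualifications.
\end{abstract}

\section{Introduction}

Alignment of language models under general preferences is now commonly posed as a two-player
constant-sum game and solved by self-play~\citep{munos,swamy,onpo}. \citet{wu} extended this
approach to conversations with a preference signal at every turn. Their main theorem states that
\ompo{}, an optimistic mirror descent method over occupancy measures, reaches an
$\epsilon$-approximate Nash equilibrium within $10H\logd/(\beta\epsilon)$ updates. Here $H$ is the
horizon, $\beta$ is the step size, and $\underline d$ bounds the reference occupancy measure from
below. We look for a proof of this theorem with three properties.
\begin{itemize}[leftmargin=*]
\item \textbf{Property 1: One sequence.} The algorithm produces a single sequence of iterates. The
proof should need neither a second player nor auxiliary iterates.
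\item \textbf{Property 2: No corrected potential.} Earlier analyses add correction terms to the
divergence from the comparator, designed to cancel between consecutive rounds. The proof should sum
the textbook mirror descent inequality as it stands.
\item \textbf{Property 3: No endpoint estimate.} For general divergences, the correction survives
in the last round with no definite sign and must be bounded separately. The proof should leave no
such term.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Proofs of the $\mathcal{O}(1/T)$ rate for one-projection optimistic mirror descent.
$^\dagger$~marks proofs that also cover nonlinear monotone operators. $^\star$~marks a result stated
without constraints. Appx.~\ref{app:related} gives a detailed comparison.}
\label{tab:related}
\vspace{2mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Proof} & \textbf{Divergence} & \textbf{Property 1} & \textbf{Property 2} & \textbf{Property 3}\\\hline
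\citet{wu} & Bregman & \no & \no & \no\\\hline
\citet{kll}$^\dagger$ & Bregman & \yes & \no & \no\\\hline
\citet{zhang}$^\dagger$ & Bregman$^\star$ & \yes & \no & \no\\\hline
\citet{zou} & KL on simplices & \no & \no & \yes\\\hline
\textbf{This paper} & Bregman & \yes & \yes & \yes\\\hline
\end{tabular}
\end{table}

In this paper, we give a proof with all three properties. The output of \ompo{} does not depend on
the iterate $d^{T+1}$, so in the analysis we replace that iterate by the comparator. Along the
resulting path, the advantage of the comparator is \emph{equal} to the quantity that mirror descent
controls, plus a sum of products of consecutive increments. Strong convexity pays for these
products.

The rate itself is known, and our contribution is the argument. It uses no regret bound or
convergence result from the literature. Tab.~\ref{tab:related} compares it with the shortest earlier
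proofs that we know.

\section{Problem setting: Multi-step alignment as a skew-symmetric game}

\subsection{Notation}
We write $[H]=\{1,\dots,H\}$, and $D(p,q)$ for the KL divergence. The Bregman divergence of a convex
potential $\omega$ is $\DD(p,q)=\omega(p)-\omega(q)-\ip{\nabla\omega(q)}{p-q}$, with $\DD(p,p)=0$.
For a vector $p=(p_1,\dots,p_H)$ with one block per stage, we set
$\|p\|^2=\sum_{h=1}^H\|p_h\|_1^2$. We call $\DD$ \emph{$1/\lambda$-strongly convex} if
\begin{equation}\label{eq:sc}
\DD(p,q)\ge\frac{\|p-q\|^2}{2\lambda}.
\end{equation}
The $\ell_1$ hypothesis of \citet{wu} implies \eqref{eq:sc}, whether it is imposed on each stage and
summed, as in their proof, or on the whole vector.

\subsection{Problem formulation}
We use the model of \citet{wu}, with finite state and action sets. There are at least two actions,
as otherwise there is only one policy. An episode starts from a prompt $S_1\sim\nu_1$ and continues
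with $A_h\sim\pi_h(\cdot|S_h)$ and $S_{h+1}\sim f(\cdot|S_h,A_h)$. A state records the entire
conversation so far, including $S_1$. The reward $r(s,a,s',a')\in[0,1]$ is the probability that
$[s,a]$ is preferred to $[s',a']$, so
\[
r(s,a,s',a')+r(s',a',s,a)=1.
\]
Two policies $\pi,\pi'$ are run independently from a common prompt, and the first receives
\[
\ip{\nu_1}{V^{\pi,\pi'}}=\mathbb{E}\sum_{h=1}^H r(S_h,A_h,S_h',A_h').
\]

\begin{definition}[$\epsilon$-approximate Nash equilibrium]\label{def:ne}
The pair $(\pi,\pi)$ is an $\epsilon$-approximate Nash equilibrium if every policy $\bar\pi$
satisfies $\ip{\nu_1}{V^{\bar\pi,\pi}-V^{\pi,\pi}}\le\epsilon$ and
$\ip{\nu_1}{V^{\pi,\pi}-V^{\pi,\bar\pi}}\le\epsilon$.
\end{definition}

\subsection{The skew-symmetric view}
Fix a prompt $s_1$. The occupancy measure of $\pi$ is
$d^\pi_h(s,a)=\Pr(S_h=s,A_h=a\mid S_1=s_1)$, indexed by the pairs reachable from $s_1$ at stage $h$.
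It lies in the polytope $\FF$ of nonnegative vectors with
\[
\sum_a d_1(s_1,a)=1,\qquad \sum_a d_{h+1}(s,a)=\sum_{s',a'}f(s|s',a')\,d_h(s',a').
\]
Conversely, induction on $h$ shows that each $d\in\FF$ is the occupancy measure of the policy
$\pi_d(a|s)\propto d_h(s,a)$, chosen arbitrarily at states of zero mass. Since a state determines
its prompt, the policies obtained for different prompts form a single policy.

Define the centered payoff
\[
B(p,q)=\sum_{h=1}^H\sum_{s,a,s',a'}p_h(s,a)\Big(r(s,a,s',a')-\frac12\Big)q_h(s',a').
\]
This bilinear form satisfies $B(p,q)=-B(q,p)$, and hence $B(p,p)=0$. Since $|r-\frac12|\le\frac12$,
\begin{equation}\label{eq:bound}
B(p,q)\le\frac12\sum_{h=1}^H\|p_h\|_1\|q_h\|_1\le\frac{\|p\|^2+\|q\|^2}{4}.
\end{equation}
The two rollouts are independent given the prompt, so
$\ip{\nu_1}{V^{\pi,\pi'}}=\frac H2+\mathbb{E}_{s_1\sim\nu_1}B(d^\pi,d^{\pi'})$. By skew-symmetry,
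each of the two conditions in Def.~\ref{def:ne} reads
\begin{equation}\label{eq:ne}
\mathbb{E}_{s_1\sim\nu_1}B(d^{\bar\pi},d^\pi)\le\epsilon\qquad\text{for all }\bar\pi.
\end{equation}

\section{Algorithm and convergence guarantees}

Alg.~\ref{alg:ompo} restates \ompo{} in this notation. The flow constraints couple the stages, so we
write the update jointly over them, as in~\citep[Appx.~F]{wu}. Centering $r$ shifts the objective by
the constant $\beta H/2$ and leaves the iterates unchanged. As the update requires, $\omega$ is
understood to be differentiable at the iterates.

\begin{algorithm}[h]
\caption{\ompo{} \citep{wu}, for each prompt $s_1$}
\label{alg:ompo}
\begin{algorithmic}[1]
\STATE \textbf{input}: occupancy measure $d^0=d^1$ of the reference policy $\pi^1$, step size
$\beta>0$, divergence $\DD$, number of rounds $T$.
\FOR{$t=1,\dots,T$}
\STATE $d^{t+1}=\argmax_{d\in\FF}\ \beta B(d,\,2d^t-d^{t-1})-\DD(d,d^t)$.
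\ENDFOR
\STATE \textbf{output}: $\pi^{\mathrm{out}}=\pi_{\bar d}$, where $\bar d=\frac1T\sum_{t=1}^Td^t$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantees from a path identity}
The following lemma explains the role of the extrapolation $2d^t-d^{t-1}$. It concerns arbitrary
vectors and involves neither the algorithm nor the divergence. Its proof is in
Appx.~\ref{app:lemma}.

\begin{lemma}[Path identity]\label{lem:path}
Let $z^0,\dots,z^{T+1}$ be vectors with $z^0=z^1$. Put $u=z^{T+1}$ and $\delta^t=z^t-z^{t-1}$. Then
\[
\sum_{t=2}^TB(u,z^t)=\sum_{t=1}^T\Big[B(u-z^{t+1},\,2z^t-z^{t-1})+B(\delta^{t+1},\delta^t)\Big].
\]
\end{lemma}

A mirror descent step bounds the first term in the bracket, with $\DD(z^{t+1},z^t)$ to spare. After
summation, this surplus covers the second term. The result is the main theorem, proved in
Appx.~\ref{app:theorem}.

\begin{theorem}[Convergence of \ompo{}]\label{thm:main}
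Let $\DD$ be $1/\lambda$-strongly convex, with $\DD(u,d^1)\le R$ for all prompts $s_1$ and all
$u\in\FF$. If $\beta\le1/\lambda$, then for every $T\ge1$ the pair
$(\pi^{\mathrm{out}},\pi^{\mathrm{out}})$ is a $\frac{2R}{\beta T}$-approximate Nash equilibrium. In
particular, when $R\le5H\logd$, it is an $\epsilon$-approximate Nash equilibrium as soon as
\[
T\ge\frac{10H\logd}{\beta\epsilon}.
\]
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem:hyp}
The convergence theorem of \citet{wu} assumes $d^1\ge\underline d$ and $\beta\le1/\sqrt{2\lambda}$.
Our wording differs in two places.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Their statement has no upper bound on $\DD$. Their proof bounds the initial divergence by
$\logd$ per stage, which amounts to $R\le H\logd$. We make this hypothesis explicit, in a weaker
form.
\item Our range $\beta\le1/\lambda$ contains theirs whenever $\lambda\le2$, and they apply the
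theorem with $\lambda=1$. For general $\lambda$, their proof absorbs $\beta^2\lambda\|\cdot\|_1^2$
into $\frac12\DD$. Strong convexity justifies this for $\beta\le1/(2\lambda)$, which is half of our
range.
\end{enumerate}
Appx.~\ref{app:examples} shows that the statement for arbitrary divergences is false if either
change is omitted.
\end{remark}

\subsection{Entropic divergences}
Let $C(p_h,q_h)=\sum_{s,a}p_h(s,a)\log\frac{\pi_p(a|s)}{\pi_q(a|s)}$ be the conditional relative
entropy. \citet[Appx.~F]{wu} implement \ompo{} with the two divergences
\[
\DD_{\mathrm I}(p,q)=\sum_{h=1}^H\big(D(p_h,q_h)+C(p_h,q_h)\big),\qquad
\DD_{\mathrm{II}}(p,q)=\sum_{h=1}^H\sum_{k=1}^hC(p_k,q_k).
\]
For these, their theorem follows with no added hypothesis and with a smaller constant. The
verification is in Appx.~\ref{app:corollary}.

\begin{corollary}\label{cor:entropy}
Let $d^1\ge\underline d>0$, let $\DD\in\{\DD_{\mathrm I},\DD_{\mathrm{II}}\}$, and let $\lambda$ be
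any constant for which \eqref{eq:sc} holds. If $\beta\le\max\{1,1/\sqrt{2\lambda}\}$ and
$T\ge cH\logd/(\beta\epsilon)$, then $(\pi^{\mathrm{out}},\pi^{\mathrm{out}})$ is an
$\epsilon$-approximate Nash equilibrium. Here $c=4$ for $\DD_{\mathrm I}$ and $c=2$ for
$\DD_{\mathrm{II}}$.
\end{corollary}

\section{Conclusion}
We derived the $\mathcal{O}(\epsilon^{-1})$ guarantee of \ompo{} from the optimality condition of
its update, an identity for paths, and an elementary bound on products of increments. Ending the
path at the comparator makes the boundary terms cancel exactly, so no potential has to be designed.
Appx.~\ref{app:open} describes what the argument leaves open.

\appendix
\section*{Contents of the Appendix}
\begin{itemize}[leftmargin=*]
\item Appx.~\ref{app:related} reviews earlier proofs and identifies the ideas that we borrow.
\item Appx.~\ref{app:proofs} proves Lemma~\ref{lem:path}, Thm.~\ref{thm:main} and
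Cor.~\ref{cor:entropy}.
\item Appx.~\ref{app:examples} gives the two examples behind Remark~\ref{rem:hyp}. The proofs do not
depend on them.
\item Appx.~\ref{app:open} discusses limitations.
\end{itemize}

\section{Related work}\label{app:related}

\subsection{Overview of related work}
\textbf{Optimistic methods.} Optimism goes back to \citet{popov}. \citet{rs} and \citet{syrg}
obtained fast rates in games by cancelling the variation of the payoffs against the movement of the
iterates. Our proof rests on the same cancellation. The one-projection update appears in
\citet{joulani} and \citet{mt}. Its ergodic rate was proved by \citet{mop} in the unconstrained
Euclidean case, and by \citet{kll}, \citet{zhang} and \citet{jm} for Bregman divergences.

\medskip\noindent
\textbf{Self-play and skew-symmetry.} \citet{swamy} observed that one learner suffices in a
preference game, and \citet{onpo} analyzed a two-projection optimistic learner in the single-turn
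case. Skew-symmetry also drives the energy arguments for optimistic multiplicative weights
in~\citep{laz,zou}. The term $B(\delta^{t+1},\delta^t)$ is the three-point quantity controlled by
area convexity~\citep{sherman} and by relative Lipschitzness~\citep{cst}.

\medskip\noindent
\textbf{Tools from online learning.} Inequality \eqref{eq:step} below is the standard consequence of
the three-point identity of \citet{ct}. Its sum is a forward regret bound in the sense of
\citet{joulani}. Identifying the comparator with the next iterate, and exploiting the freedom in
round $T+1$, are familiar devices from follow-the-leader analyses~\citep{kv,orabona}. What we add is
Lemma~\ref{lem:path} and its combination with these devices, which we have not seen elsewhere.

\subsection{Discussion on the difference from operator extrapolation}
The closest proofs are those of \citet[Prop.~2.2 and Thm.~2.6]{kll} and \citet[Prop.~4.2]{zhang}.
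Our bound \eqref{eq:main}, including its range of step sizes, also follows from the former once the
reward is centered. For a monotone operator $F$, put $\Delta F_t=F(x_t)-F(x_{t-1})$. Both proofs
proceed as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Write the mirror descent inequality.
\item Insert the next gradient $F(x_{t+1})$ and split into four terms, two of which carry the
correction $\ip{\Delta F_t}{x_t-u}$ between rounds.
\item Bound the products of consecutive increments.
\item Bound the correction left in the last round, and absorb it into two terms saved for this
purpose.
\item Pass to the gap by monotonicity or convexity.
\end{enumerate}
We keep (a) and (c). Lemma~\ref{lem:path} takes the place of (b), (d) and (e), and it involves no
estimate. Its proof has a telescoping sum too, but nothing is left over.

\citet{wu} carry out the split (b) for each of two players and then show by a separate induction
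that the players coincide. \citet[Lemma~2.1]{zou} avoids (d) for the entropy on simplices, using an
auxiliary sequence, a corrected energy and the smoothness of log-sum-exp.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:lemma}
\begin{proof}
Since $B(z^t,z^t)=0$, the $t$-th bracket expands to
\[
B(u,\,2z^t-z^{t-1})+\big(B(z^t,z^{t-1})-B(z^{t+1},z^t)\big).
\]
Sum over $t\in[T]$, using $z^0=z^1$ and $z^{T+1}=u$. The first terms give
$\sum_{t=2}^TB(u,z^t)+B(u,z^T)$, and the differences give $-B(u,z^T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\begin{proof}
Fix a prompt $s_1$ and a comparator $u\in\FF$. The output does not involve $d^{T+1}$, so we
\emph{redefine} $d^{T+1}:=u$. For every $t\in[T]$,
\begin{equation}\label{eq:step}
\beta B(u-d^{t+1},\,2d^t-d^{t-1})\le\DD(u,d^t)-\DD(u,d^{t+1})-\DD(d^{t+1},d^t).
\end{equation}
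For $t<T$ this is the first-order optimality condition of the update, because the right side equals
$\ip{\nabla\omega(d^{t+1})-\nabla\omega(d^t)}{u-d^{t+1}}$ by the definition of $\DD$. For $t=T$ both
sides are zero.

Insert \eqref{eq:step} into Lemma~\ref{lem:path} with $z^t=d^t$. Then apply \eqref{eq:sc} and
\eqref{eq:bound}, noting that $\delta^1=0$:
\begin{equation}\label{eq:main}
\begin{split}
\beta\sum_{t=2}^TB(u,d^t)
&\le\DD(u,d^1)+\sum_{t=1}^T\Big[\beta B(\delta^{t+1},\delta^t)-\DD(d^{t+1},d^t)\Big]\\
&\le\DD(u,d^1)+\Big(\frac\beta2-\frac1{2\lambda}\Big)\sum_{t=1}^T\|\delta^{t+1}\|^2\ \le\ R.
\end{split}
\end{equation}

The average $\bar d$ also includes $d^1$, for which \eqref{eq:bound} gives
$\beta B(u,d^1)\le\beta H/2\le H/(2\lambda)$. This too is at most $R$. Indeed, let $v$ be the
occupancy measure of a deterministic policy that always takes a least likely action of $\pi^1$. The
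support of $v_h$ has mass at most $1/2$ under $d^1_h$, so $\|v_h-d^1_h\|_1\ge1$ for each $h$, and
$R\ge\DD(v,d^1)\ge H/(2\lambda)$.

Hence $B(u,\bar d)\le2R/(\beta T)$. Taking $u=d^{\bar\pi}$ and averaging over the prompt gives
\eqref{eq:ne} for $\pi^{\mathrm{out}}$ with $\epsilon=2R/(\beta T)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:entropy}}\label{app:corollary}
\begin{proof}
A pair $(s,a)$ at stage $h$ determines its history $(s_k,a_k)_{k\le h}$. The transition
probabilities therefore cancel in the ratio
$p_h(s,a)/q_h(s,a)=\prod_{k\le h}\pi_p(a_k|s_k)/\pi_q(a_k|s_k)$. Taking logarithms and averaging
under $p_h$ gives $D(p_h,q_h)=\sum_{k\le h}C(p_k,q_k)$. Thus
\[
\DD_{\mathrm{II}}(p,q)=\sum_{h=1}^HD(p_h,q_h),\qquad
\DD_{\mathrm I}(p,q)=\DD_{\mathrm{II}}(p,q)+D(p_H,q_H).
\]
Both are Bregman divergences of sums of negative entropies. The iterates stay positive, because
$d^1>0$ is feasible and $x\log x$ has slope $-\infty$ at $0$. So the potential is differentiable at
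the iterates.

By Pinsker's inequality $D(p_h,q_h)\ge\frac12\|p_h-q_h\|_1^2$, condition \eqref{eq:sc} holds with
$\lambda'=\min\{\lambda,1\}$. Since $\lambda'\le1$ and $\lambda'\le\sqrt{2\lambda}$, we have
$\beta\le1/\lambda'$. Finally, $D(u_h,d_h^1)\le\logd$. Thm.~\ref{thm:main} therefore applies with
$R=2H\logd$ for $\DD_{\mathrm I}$ and with $R=H\logd$ for $\DD_{\mathrm{II}}$.
\end{proof}

\section{Discussion on the hypotheses of Theorem~\ref{thm:main}}\label{app:examples}
Both examples have $H=1$, one prompt, three actions and the uniform reference $d^1$, so
$\underline d=1/3$. The payoff is $B(p,q)=p^\top Gq$, where
\[
G=r-\frac12=\frac14\begin{pmatrix}0&-1&2\\1&0&-1\\-2&1&0\end{pmatrix}.
\]
Since $Gd^1=\frac1{12}(1,0,-1)^\top$, the uniform policy has exploitability $\max_uB(u,d^1)=1/12$.

\begin{example}[An upper bound on $\DD$ is needed]
Take $\DD=M\cdot D$ with $M\ge1$, and let $\lambda=1$ and $\beta=1/\sqrt2$. Comparing the objective
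of the update at $d^{t+1}$ and at $d^t$ gives
\[
M\cdot D(d^{t+1},d^t)\le\beta B(d^{t+1}-d^t,\,2d^t-d^{t-1})\le3\beta.
\]
Fix $\epsilon<1/12$ and $T=\lceil10\log3/(\beta\epsilon)\rceil$. As $M\to\infty$, the output tends
to $d^1$. For large $M$ it is therefore not an $\epsilon$-approximate equilibrium.
\end{example}

\begin{example}[The step size $1/\sqrt{2\lambda}$ fails for large $\lambda$]\label{ex:step}
Take $\lambda=20000$, $\beta=1/\sqrt{2\lambda}=1/200$ and $\DD(p,q)=\frac3{2\lambda}\|p-q\|_2^2$.
Then \eqref{eq:sc} holds, and $\DD(u,d^1)\le1/\lambda\le\log3$. The iterate $d^{t+1}$ is the
Euclidean projection onto the simplex of $w=d^t+\frac{100}3g^t$, where $g^t=G(2d^t-d^{t-1})$. If
$g^t_j$ exceeds the other coordinates of $g^t$ by at least $1/12$, then
$w_j-w_k\ge\frac{100}{36}-1>1$ for $k\ne j$, and the projection is the vertex $e_j$. This determines
the trajectory:
\[
\begin{array}{c|ccccc}
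(d^{t-1},d^t)&(d^1,d^1)&(d^1,e_1)&(e_1,e_2)&(e_2,e_3)&(e_3,e_1)\\\hline
12g^t&(1,0,-1)&(-1,6,-11)&(-6,-3,12)&(15,-6,-3)&(-6,9,-12)\\
d^{t+1}&e_1&e_2&e_3&e_1&e_2
\end{array}
\]
The iterates cycle through the three vertices. As $T\to\infty$, their average tends to the uniform
policy, and its exploitability tends to $1/12$.
\end{example}

\section{Limitation and open directions}\label{app:open}
Lemma~\ref{lem:path} needs a skew-symmetric bilinear form. Every bilinear zero-sum game $x^\top Ay$
provides one on the product of its strategy sets, namely
$B((x,y),(x',y'))=x^\top Ay'-x'^\top Ay$. For nonlinear monotone operators, one still needs
arguments such as those of~\citep{kll,zhang,jm}. Our proof concerns the averaged output and does not
address the separate last-iterate theorem of \citet{wu}. Finally, Thm.~\ref{thm:main} gives
convergence for $\beta\lambda\le1$, while Example~\ref{ex:step} shows failure at $\beta\lambda=100$.
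We do not determine the largest admissible value of $\beta\lambda$.

\end{document}
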